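\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\links}{\emph{links}}
\newcommand{\jump}{\emph{jump}}

\title{\textbf{The Instance Complexity of PageRank\\ under Neighbourhood Queries}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a given directed graph, how many queries does it take to estimate the PageRank score of a given node?
We answer this question for Monte Carlo algorithms that can sample a random node and read the whole neighbourhood of a node, with constant accuracy and damping factor.
Suppose the number $n$ of nodes is known up to a small constant relative error.
Then on every graph the least cost of a correct algorithm, even one tailored to that graph, is within a constant factor of a quantity defined by an explicit fractional covering program.
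One algorithm comes within a factor $O(\log^2 n)$ of this cost on all graphs at once, and we prove that $\Omega(\log^2 n)$ is unavoidable.
If $n$ is known exactly, the best factor on graphs of median outdegree at most $d$ becomes $\sqrt d$, up to a factor $O(\log^2 n)$, for algorithms that query only nodes they have discovered.
Ranking behaves very differently: the order of two nodes may be certified by $O(1)$ queries and still take $\Omega(n^{2/3})$ queries to find.
\end{abstract}

\section{Introduction}
Consider a large graph held by a server that, on request, returns a random node or lists the parents and children of a node. We want the PageRank score of one target node, using few requests. In the worst case $\tilde\Theta(n^{2/3})$ requests are necessary and sufficient~\cite{BPP,BPP18}. But a user faces one particular graph, which may be far easier. What determines the cost of that graph, and can an algorithm attain this cost without knowing the graph beforehand?

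Bressan, Peserico and Pretto~\cite{BPP} studied the first question for ranking algorithms that never err. They showed that such an algorithm must visit a certificate called a \emph{ranking subgraph}, and that this can take $n-o(n)$ queries. They also showed that Monte Carlo algorithms, the only ones that can be sublinear in the worst case, need not visit a ranking subgraph. For these algorithms they gave only worst-case lower bounds.

We answer both questions for Monte Carlo score estimation, with constant accuracy and damping factor. Assume first that $n$ is known only approximately. We define a number $\Phi(G,v)$ through a fractional covering program and prove that, on every graph $G$ and target $v$, the best correct algorithm makes $\Theta(\Phi(G,v))$ queries (Theorem~\ref{thm:char}). We then give an algorithm, CoverScore, that makes $O(\Phi(G,v)\log^2 n)$ expected queries on every instance (Theorem~\ref{thm:alg}). The factor $\log^2 n$ is optimal, already on sparse graphs (Theorem~\ref{thm:log2}).

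The covering program describes a kind of exploration that the usual backward search lacks. The main task in estimating a score is to rule out an ancestor of the target whose outdegree is unexpectedly small. Backward search does this by reading the outdegrees one at a time. However, a query to one randomly chosen \emph{child} gives statistical evidence about the outdegrees of all its parents. The best nodes to query may therefore have no path to the target at all. CoverScore learns where these nodes are while it explores.

Two further results mark the limits of this picture. First, exact knowledge of $n$ helps an algorithm tailored to the graph. If half of the nodes have outdegree at most $d$, it saves at most a factor $O(\sqrt d)$, whatever local and global queries are available (Theorem~\ref{thm:exact}). On some such graphs it beats by a factor $\Omega(\sqrt d)$ any given algorithm that samples nodes and queries only those it has discovered (Theorem~\ref{thm:sqrt}). Second, although ranking and scoring have essentially the same worst-case cost, they differ on individual instances. Every ranking algorithm makes $\Omega(n^{2/3})$ queries on some instance with a ranking subgraph of constant kernel size (Theorem~\ref{thm:rank}).

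\paragraph{Motivations and Related Work.}
Local estimation of PageRank goes back to Chen et al.~\cite{CGS}. Bar-Yossef and Mashiach~\cite{BM} proved lower bounds for neighbourhood queries and asked how ranking compares with scoring. The combination of neighbourhood queries and random nodes is the model of Brautbar and Kearns~\cite{BK}. It suits settings where requests are the scarce resource. In this model the $\Omega(n^{2/3})$ bound of~\cite{BPP} was nearly matched in~\cite{BPP18}.

A parallel line of work uses the adjacency-list model, where a query returns one degree or one arc. There the worst-case cost on graphs with $m$ arcs is $\Theta(n^{1/2}m^{1/4})$~\cite{WWWY}. Thorup and Wang~\cite{TW} proved that bidirectional search~\cite{LBG} is instance-optimal up to polylogarithmic factors on a wide class of graphs, including all sparse ones. Bertram et al.~\cite{BJTWY} treated single-pair Personalized PageRank. They showed that the best ratio is polylogarithmic when $n$ is unknown, and about the average degree when $n$ is known. These two papers are the closest to ours. Their lower bounds charge for every arc read, so they do not apply to neighbourhood queries. Indeed, bidirectional search can then be a factor $\Omega(\sqrt n)$ from optimal on a sparse graph (Subsection~\ref{sub:char}).

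We use several known ideas. The residual identity and the resulting estimator come from~\cite{ABC,LBG,BPP18}. Hiding extra parents behind an unqueried node is the basis of the lower bounds of~\cite{BPP,TW}. Describing a randomized verifier by its query probabilities is standard in certificate and instance complexity~\cite{Aar,GKN}. Weight doubling with randomized rounding comes from online set cover~\cite{AAABN,BN}, and random neighbours were used for local domination in~\cite{BBCKL}. Theorem~\ref{thm:log2} combines the binary tree construction of Feige and Korman (see~\cite{Kor,Lev}) with the classical integrality gap for set cover over $\mathbb F_2$~\cite{Vaz}. What is new, to our knowledge, is the covering program and its equivalence to the Monte Carlo cost, the way CoverScore learns a solution to it, and the resulting optimal ratios.

\paragraph{Organization of the Paper.}
Sections~\ref{sec:pr} and~\ref{sec:model} fix notation and define the problem. Section~\ref{sec:cost} characterizes the cost of an instance. Section~\ref{sec:alg} presents CoverScore and the matching lower bound. Section~\ref{sec:limits} treats exact knowledge of $n$, and ranking. Proofs are in the appendix.

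\section{PageRank}\label{sec:pr}
Let $G=(V,A)$ be a directed graph on $n$ nodes, without parallel arcs. Self-loops are allowed, and every node $w$ has a nonempty set $\Gamma(w)$ of children. Let $M$ be the transition matrix, so that $(Mf)(w)$ is the average of $f$ over $\Gamma(w)$. For a function $f$ on nodes and a set $S$, write $f(S)=\sum_{z\in S}f(z)$.

Fix a damping factor $\alpha\in(0,1)$. A \emph{surf} is a random walk that at each step stops with probability $1-\alpha$, and otherwise moves to a uniformly random child. Unless stated otherwise it starts at a uniformly random node. The score $P(z)$ is the probability that it stops at $z$, and satisfies
\begin{equation}\label{eq:rec}
P(z)=\frac{1-\alpha}{n}+\alpha\sum_{w:\,z\in\Gamma(w)}\frac{P(w)}{|\Gamma(w)|}.
\end{equation}
Fix a target $v$ and write $p=P(v)$. The \emph{contribution} $c(w)$ is the probability that a surf started at $w$ stops at $v$. Thus $c=(1-\alpha)\mathbf 1_v+\alpha Mc$ and $p=c(V)/n$. The \emph{residual} of a function $f:V\to\mathbb R$ is
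\[
r_f=(1-\alpha)\mathbf 1_v+\alpha Mf-f .
\]
The following facts are standard (cf.~\cite{ABC,LBG}).
\begin{lemma}\label{lem:res}
If $r_f\ge0$ then $f\le c$. Moreover, for every $f$,
\begin{equation}\label{eq:res}
p=\frac{f(V)}{n}+\frac1{1-\alpha}\sum_{w\in V}P(w)\,r_f(w).
\end{equation}
\end{lemma}
For a set $K\ni v$, let $c_K(w)$ be the probability that a surf started at $w$ lies entirely in $K$ and stops at $v$. Clearly $0\le c_K\le c$. The residual of $c_K$ is zero on $K$, and equals $\alpha\,c_K(\Gamma(w))/|\Gamma(w)|$ at each $w\notin K$.

\section{Exploration Models and Problem Definition}\label{sec:model}
This section describes the queries (Subsection~\ref{sub:queries}), the problem (Subsection~\ref{sub:problem}), and what algorithms know about the size of the graph (Subsection~\ref{sub:size}).

\subsection{Queries}\label{sub:queries}
Nodes carry names from a countably infinite set. As in~\cite{BPP}, a query is \emph{local} if its possibly random answer depends on the graph only through the arcs incident to one specified node. We say that this node is \emph{queried}. A query is \emph{global} if its answer depends on the graph only through the set of nodes. The two main examples are:
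\begin{itemize}
\item \links$(z)$, which returns the set of parents and the set of children of $z$;
\item \jump$()$, which returns a uniformly random node.
\end{itemize}
An algorithm is \emph{standard} if it uses only these two, and applies \links{} only to targets and to nodes that appeared in earlier answers. All algorithms we construct are standard. Except in Theorem~\ref{thm:sqrt}, our lower bounds allow arbitrary local queries at arbitrary names, including guessed ones.

A standard algorithm can simulate a surf, and so draw a node from the distribution $P$, with $O(1)$ expected queries~\cite{ALNO}. Following~\cite{BPP} we call this routine SampleNode. The \emph{cost} of an algorithm on an input is its expected number of queries. By convention, every algorithm starts by querying its targets.

\subsection{Local Estimation of PageRank}\label{sub:problem}
Fix constants $\epsilon\in(0,1/2]$ and $\gamma\in(0,\epsilon/4]$. An input consists of query access to $G$, a target $v$, and a number $\hat n$ with $|n-\hat n|\le\gamma\hat n$. An algorithm is \emph{valid} if, on every input, it returns a number in $[(1-\epsilon)p,(1+\epsilon)p]$ with probability at least $2/3$. Asymptotic notation may hide dependence on $\alpha,\epsilon,\gamma$, and $n$ is assumed large in terms of these.

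\begin{definition}
$\OPT(G,v)$ is the infimum of the cost on input $(G,v,n)$, over all valid algorithms that use \jump{} and local queries.
\end{definition}
The algorithm may be chosen with full knowledge of $G$, names included. It still has to query the graph, since it must be correct on other inputs too. The \emph{competitive ratio} of an algorithm is the supremum, over $n$-node instances, of its cost divided by $\OPT(G,v)$.

\subsection{Knowledge of the Size}\label{sub:size}
Some information on $n$ is inherent in the problem, because a node whose only arc is a self-loop has score exactly $1/n$. Approximate knowledge is our reference case. An algorithm is \emph{exact-size valid} if it is correct with probability at least $2/3$ on all inputs with $\hat n=n$. Every valid algorithm is exact-size valid. Subsection~\ref{sub:exact} measures how much this weaker requirement can save.

\section{The Cost of an Instance}\label{sec:cost}
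We define the fractional objects that replace ranking subgraphs for Monte Carlo estimation (Subsection~\ref{sub:covers}), and show that they determine its cost (Subsection~\ref{sub:char}).

\subsection{Threats and Covers}\label{sub:covers}
Suppose a node $w$ lost all its children except those in a set $S$. If $S$ has a large average contribution, $w$ could then carry a large amount of score to $v$. An algorithm can see this change only by querying $w$ or one of the lost children.

\begin{definition}
For $\theta>0$, a \emph{$\theta$-threat} is a pair $(w,S)$ with $w\ne v$, $\emptyset\ne S\subseteq\Gamma(w)$ and $c(S)\ge\theta|S|$.
A \emph{$\theta$-cover} is a function $q:V\to[0,\infty)$ with $q(v)\ge1$ and
\[
q(w)+q(\Gamma(w)\setminus S)\ge1\qquad\text{for every $\theta$-threat }(w,S).
\]
Let $\kappa(\theta)$ be the least weight $q(V)$ of a $\theta$-cover, and let
\[
\Phi(G,v)=\inf_{\theta>0}\Big(\kappa(\theta)+\frac{\theta}{p}\Big).
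\]
\end{definition}
The first term pays for excluding unseen nodes of contribution above $\theta$. The second pays for enough random samples to account for all the other nodes. Since $q\equiv1$ is always a cover, $1\le\Phi(G,v)\le n$.

\subsection{A Characterization}\label{sub:char}
A threat only deletes arcs leaving one node, whereas a valid algorithm must withstand arbitrary changes to the graph. Nevertheless threats are all that matters. Formally:

\begin{theorem}\label{thm:char}
For every graph $G$ and target $v$, $\OPT(G,v)=\Theta(\Phi(G,v))$. The upper bound is attained by a standard algorithm.
\end{theorem}
The worst-case exponent of~\cite{BPP,BPP18} corresponds to one simple choice of cover.
\begin{lemma}\label{lem:worst}
$\Phi(G,v)=O(n^{2/3})$.
\end{lemma}

Other covers can be much lighter. Let $v$ have a self-loop and $k$ further parents. Let all these parents also point to the same $k$ \emph{sinks}, that is, nodes whose only child is themselves. Give one of the parents $k^2$ parents of outdegree one. Then $n=\Theta(k^2)$, there are $O(n)$ arcs, and $p=\Theta(1/k)$. For $\theta=2/k$, every threat is located at a parent of $v$ and has $|S|\le k/2$. So weight $1$ on $v$ and $2/k$ on each sink is a cover, and $\Phi=O(1)$. In contrast, plain sampling needs $\Omega(1/p)=\Omega(\sqrt n)$ surfs, and the first step of backward search already reads $\Omega(\sqrt n)$ outdegrees.

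\section{Learning a Cover}\label{sec:alg}
The algorithm of Theorem~\ref{thm:char} has an optimal cover built in. A general algorithm knows neither the cover nor the threats. We show how it can find both as needed (Subsection~\ref{sub:explore}), derive our estimator (Subsection~\ref{sub:score}), and prove that its overhead is optimal (Subsection~\ref{sub:lb}).

\subsection{Explore}\label{sub:explore}
The routine Explore maintains the set $K$ of queried nodes, a threshold $\theta$, and a weight $x(z)\ge0$ for each node, initially zero. Its aim is to make the residual of $c_K$ at most $O(\theta)$ everywhere. The answers on $K$ determine $c_K$, and hence the \emph{demand}
\[
s(w)=\Big\lfloor\frac{c_K(\Gamma(w))}{2\theta}\Big\rfloor
\]
of every $w\notin K$. What is missing is evidence that $w$ has $\Omega(s(w))$ children.

The evidence comes from random \emph{marks}. Let $L=66\ln(2\hat n)$. Whenever $x(z)$ is raised from $a$ to $b$, the node $z$ receives as marks the points of a fresh Poisson process of rate $L$ on $(a,b]$. Every marked node is queried. Let $N(w,s)$ be the total number of marks in $(0,1/s]$ held by children of $w$. The algorithm knows this number without querying $w$. Each child accounts for at most $L/s$ such marks in expectation, so $N(w,s)\ge L/2$ is evidence of $\Omega(s)$ children. Accordingly, call $w\notin K$ a \emph{suspect} if
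\[
1\le|\Gamma(w)\cap K|\le s(w)\qquad\text{and}\qquad N(w,s(w))<L/2 .
\]

\begin{algorithm}[h]
\caption{Explore$(t)$}
\begin{algorithmic}
\State query $v$; set $\theta\gets1$ \Comment{every queried node joins $K$}
\Loop
 \If{there is no suspect}
   \State record the pair $(K,\theta)$
   \State \textbf{if} $\theta\le1/\hat n$ \textbf{then return} this pair \textbf{else} $\theta\gets\theta/2$
 \ElsIf{$t$ inspections have been made}
   \State \Return the last recorded pair
 \Else \Comment{an inspection}
   \State pick a suspect $w$, set $s\gets s(w)$, and then query $w$
   \ForAll{$z\in\Gamma(w)$ with $x(z)<1/s$}
     \State raise $x(z)$ to $\max\{2x(z),1/\hat n\}$, and query $z$ if it receives a mark
   \EndFor
 \EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}
There are no suspects when $\theta=1$, so a recorded pair always exists. The key point of the analysis is that each inspection exposes a threat. Every cover must therefore put total weight at least $1$ on the inspected node and on the nodes just raised.

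\begin{lemma}\label{lem:explore}
Explore$(t)$ has cost $O(t\log n)$. With probability at least $1-n^{-3}$, its output $(K,\theta)$ satisfies:
\begin{enumerate}
\item $0\le r_{c_K}\le16\theta$;
\item $\theta\le\max\{2\theta^*,1/\hat n\}$ for every $\theta^*$ such that $t>\kappa(\theta^*)(\log_2\hat n+3)$.
\end{enumerate}
\end{lemma}

\subsection{CoverScore}\label{sub:score}
Once the residual is small, we estimate the sum in~\eqref{eq:res} by sampling. We double the budget until the estimate is large compared with the sampling error.

\begin{algorithm}[h]
\caption{CoverScore$(v,\hat n)$}
\begin{algorithmic}
\For{$t=1,2,4,\ldots$}
 \State $(K,\theta)\gets$ Explore$(t)$, started afresh
 \State $m\gets\lceil600\,t\ln(2\hat n)/((1-\alpha)\epsilon^2)\rceil$
 \State draw $w_1,\ldots,w_m$ with SampleNode and query them
 \State $\hat p\gets c_K(K)/\hat n+\frac1{(1-\alpha)m}\sum_{i=1}^m r_{c_K}(w_i)$
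 \State \textbf{if} $\hat p\ge2\theta/t$ \textbf{then return} $\hat p$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
On every input, CoverScore returns a $(1\pm\epsilon)$-approximation of $P(v)$ with probability at least $1-n^{-2}$. Its cost is $O(\epsilon^{-2}\,\Phi(G,v)\log^2n)$, with a constant depending only on $\alpha$. In particular, its competitive ratio is $O(\log^2n)$.
\end{theorem}
The only substantial computation between queries is solving a linear system on $K$ to obtain $c_K$.

\subsection{A Matching Lower Bound}\label{sub:lb}
One logarithm in Theorem~\ref{thm:alg} comes from learning the weights, and the other from turning weights into queries. There are graphs on which every algorithm pays both.

\begin{theorem}\label{thm:log2}
Consider any exact-size valid algorithm, with arbitrary local and global queries. For every large $n$ there is an instance $(G,v)$ such that:
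\begin{enumerate}
\item $G$ has $n$ nodes and $O(n)$ arcs;
\item $\Phi(G,v)=O(\log n)$;
\item the algorithm has cost $\Omega(\log^3n)$ on $(G,v,n)$.
\end{enumerate}
Hence the optimal competitive ratio is $\Theta(\log^2n)$.
\end{theorem}

\section{Exact Size and Ranking}\label{sec:limits}
We now change the problem in two ways, each of which favours algorithms tailored to the instance.

\subsection{Knowing the Size Exactly}\label{sub:exact}
The lower bound in Theorem~\ref{thm:char} adds a few nodes to the graph. If $n$ is known exactly, existing nodes must be redirected instead, and their existing arcs dilute the effect by a factor $d$. Using $\sqrt d$ threats together reduces this loss to $\sqrt d$.

\begin{theorem}\label{thm:exact}
Suppose at least half of the nodes of $G$ have outdegree at most $d$. Then every exact-size valid algorithm, with arbitrary local and global queries, has cost $\Omega(\Phi(G,v)/\sqrt d)$ on $(G,v,n)$.
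\end{theorem}
So on graphs with $O(n)$ arcs, CoverScore is within $O(\log^2n)$ of every exact-size valid algorithm in every exploration model built from local and global queries. The dependence on $d$ cannot be improved for standard algorithms.

\begin{theorem}\label{thm:sqrt}
Let $n$ be large and let $1\le d\le n/2$ be an integer. For every standard exact-size valid algorithm there is an $n$-node instance of maximum outdegree $d$ on which it has cost $\Omega(\sqrt n)$, while another standard exact-size valid algorithm has cost $O(\sqrt{n/d})$.
\end{theorem}

\subsection{Ranking Two Nodes}
A \emph{ranking algorithm} receives $n$ and two targets $u,v$. Whenever their scores differ by a factor at least $1+\epsilon$, it must name the higher one with probability at least $2/3$. A set $K\ni u,v$ whose \links{} answers force the order is the kernel of a ranking subgraph in the sense of~\cite{BPP}.

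\begin{theorem}\label{thm:rank}
Consider any ranking algorithm, with arbitrary local and global queries. For every large $n$ there is an instance with $n$ nodes and $O(n)$ arcs such that:
\begin{enumerate}
\item it has a ranking subgraph of kernel size $O(1)$, and a deterministic standard ranking algorithm solves it with $O(1)$ queries;
\item the given algorithm has cost $\Omega(n^{2/3})$ on it.
\end{enumerate}
\end{theorem}
Running CoverScore on both targets with accuracy $\epsilon/3$ gives a ranking algorithm. By Lemma~\ref{lem:worst}, the optimal competitive ratio for ranking is therefore $\tilde\Theta(n^{2/3})$. It also follows that $\Phi(G,u)+\Phi(G,v)=\Omega(n^{2/3}/\log^2n)$ on the instance of Theorem~\ref{thm:rank}. There, the order can be verified at constant cost, while verifying the two scores is nearly as hard as it can ever be.

\section{Conclusions}
With neighbourhood queries and an approximately known size, the Monte Carlo cost of a PageRank score is governed by a fractional covering program. Not knowing the graph costs a factor $\Theta(\log^2n)$.

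In practice, the results suggest spending queries on the common children of the target's ancestors, even when these children contribute nothing to the score. Our bounds count requests, and not the length of the answers.

On the theoretical side, we have treated $\alpha$ and $\epsilon$ as constants, and the optimal dependence on them remains open. For exactly known $n$ and standard algorithms, our bounds place the best ratio between $\Omega(\sqrt d+\log^2n)$ and $O(\sqrt d\log^2n)$.

\appendix
\section{Appendix}
Primed quantities, such as $P'$ and $p'$, refer to a graph $G'$.

\subsection{Proof of Lemma~\ref{lem:res}}
\begin{proof}
We have $r_f=(I-\alpha M)(c-f)$, so $c-f=\sum_{\tau\ge0}\alpha^\tau M^\tau r_f$. This gives the first claim. Averaging over $V$ gives~\eqref{eq:res}, because $P$ is the row vector $\frac{1-\alpha}{n}\mathbf 1^{\top}\sum_{\tau\ge0}\alpha^\tau M^\tau$.
\end{proof}

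\subsection{Three Tools for the Lower Bounds}
\begin{lemma}\label{lem:couple}
Let $G$ and $G'$ have the same nodes, and the same incident arcs at every node outside a set $B$. Suppose no output is correct for both, and an algorithm is correct on each with probability at least $2/3$. Then on either graph it queries a node of $B$ with probability at least $1/3$.
\end{lemma}
\begin{proof}
With the same randomness, the two executions coincide until they first query a node of $B$. The event that the output is correct for $G$ has probability at least $2/3$ in one execution and at most $1/3$ in the other.
\end{proof}
Since $\epsilon\le1/2$, no estimate is correct for both graphs when $p'\ge4p$.

\begin{lemma}\label{lem:prune}
Let $(w,S_w)$, $w\in W$, be $\theta$-threats at distinct nodes. \emph{Prune} $G$ by deleting the arcs from $w$ to $\Gamma(w)\setminus S_w$, for each $w\in W$ with $c(w)<\alpha\theta$. Let $f=\max\{c,\alpha\theta\}$ on $W$ and $f=c$ elsewhere, where $c$ refers to $G$. Then $f$ has nonnegative residual in the pruned graph.
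\end{lemma}
\begin{proof}
We have $f\ge c$. At a pruned node $f=\alpha\theta$, and the average of $f$ over the remaining children is at least $\theta$. At any other node $f=c$ and the children are unchanged, so the residual is at least that of $c$ in $G$, which is zero.
\end{proof}

During an execution, call two unqueried nodes \emph{twins} if they have the same parents and the same children among the nodes queried so far.
\begin{lemma}\label{lem:twin}
Name the nodes of a fixed graph by a uniformly random bijection onto a fixed set of names, and run any algorithm. Let $z$ be a node other than the targets. With probability at most $Q/m$, the first query to $z$ occurs among the first $Q$ queries and at a moment when $z$ has at least $m$ twins, counting itself.
\end{lemma}
\begin{proof}
Fix all randomness except the naming. Global answers do not depend on the naming, and local answers are determined by \links{} answers. Condition on the sequence of nodes queried so far, on their names, and on their \links{} answers. This determines the twin classes and the next name queried. Exchanging the names of two twins preserves the conditioning. So the next name is equally likely to belong to each twin of $z$. Summing over the $Q$ steps proves the claim.
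\end{proof}

\subsection{Proof of Theorem~\ref{thm:char}}
\begin{proof}[Lower bound]
Consider a valid algorithm of cost $T\ge1$ on $(G,v,n)$. Since $\Phi\le n$, we may assume $T\le\gamma n/12$. For each name $z$, let $q(z)$ be the probability that $z$ is queried on this input. Then $q(v)=1$ and $\sum_zq(z)\le T$. Put $\theta=192\,Tp/(\gamma\alpha^2)$. We claim that $12q$, restricted to $V$, is a $\theta$-cover. This gives $\Phi\le12T+\theta/p=O(T)$.

Suppose instead that a $\theta$-threat $(w,S)$ has $q(w)+q(\Gamma(w)\setminus S)<1/12$. Let
\[
b=\lfloor\gamma n/(12T)\rfloor\ge\gamma n/(24T).
\]
Since $q$ is summable, there are $b$ names outside $V$ of total $q$-weight below $1/12$. Obtain $G'$ by pruning $G$ with $W=\{w\}$, and then adding $b$ nodes with these names, each having $w$ as its only child. The input $(G',v,n)$ is legal.

By Lemmas~\ref{lem:prune} and~\ref{lem:res}, $w$ has contribution at least $\alpha\theta$ in the pruned graph. The same holds in $G'$, where the new nodes have no parents. Hence each new node has contribution at least $\alpha^2\theta$, and
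\[
p'\ge\frac{b\,\alpha^2\theta}{2n}\ge4p .
\]
Couple the executions on $G$ and $G'$ so that each \jump{} gives the same node in both, except with probability $b/(n+b)$. They can diverge only at such an exceptional \jump{}, at a query to a new name, or at a query to $\{w\}\cup(\Gamma(w)\setminus S)$. By a union bound along the execution on $G$, this has probability less than $Tb/n+1/12+1/12\le1/4$. But no estimate is correct for both graphs, so they must diverge with probability at least $1/3$, a contradiction.
\end{proof}

\begin{proof}[Upper bound]
Fix $\theta$ with $\kappa(\theta)+\theta/p\le2\Phi$, and a $\theta$-cover $q$ of least weight. Let $H=\{v\}\cup\{z:c(z)\ge\theta\}$. For $z\in H\setminus\{v\}$, the average of $c$ over $\Gamma(z)$ is $c(z)/\alpha>c(z)$. Thus $(z,\Gamma(z))$ is a threat and $q(z)\ge1$, which gives $|H|\le\kappa(\theta)$. Also, $z$ has a child of strictly larger contribution. So $z$ has a path to $v$ inside $H$, and a standard algorithm can query all of $H$ with $|H|$ queries.

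Every threat is located at a parent of a node of $H$. By minimality, $q$ is supported on $v$, on such parents, and on their children. After $H$ has been queried, any node in the support can thus be queried at cost at most $2$.

Our algorithm has $G$, $v$ and $q$ built in, and performs four tests:
\begin{enumerate}
\item Query $H$.
\item Query each $z\in V$ independently with probability $\min\{1,6q(z)\}$.
\item Draw $t=\lceil12\theta/((1-\alpha)\epsilon p)\rceil$ nodes with SampleNode and query them.
\item Generate internally $\lceil12/\epsilon\rceil$ independent surfs of $G$ conditioned on stopping at $v$. Query their nodes outside $H$, in reverse order.
\end{enumerate}
If the target is $v$, $\hat n=n$, and all \links{} answers agree with $G$, it returns $p$. At the first disagreement it runs CoverScore instead (the proof of Theorem~\ref{thm:alg} does not use this upper bound).

On $G$, tests 1--3 cost $O(\Phi)$. In a surf, the expected number of visits to $w$, counted only if the surf stops at $v$, is $P(w)c(w)/(1-\alpha)$. So a conditioned surf makes at most $\theta/((1-\alpha)p)$ expected visits outside $H$, and test 4 also costs $O(\Phi)$.

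It remains to prove validity on a legal input $(G',v,n)$. Let $B$ be the set of names whose \links{} answers differ in $G$ and $G'$, including names present in only one of them. Extend $q$ by zero outside $V$. If the tests are passed with probability at most $e^{-3}$, the error probability is at most $e^{-3}+o(1)<1/3$. Otherwise all of the following hold:
\[
B\cap H=\emptyset,\qquad q(B)<\tfrac12,\qquad P'(B\cap V')<\tfrac3t,\qquad
\Pr[\text{a conditioned surf meets }B]<\tfrac\epsilon4 .
\]
We show that $p$ is then a correct answer for $G'$. A surf of $G$ that avoids $B$ is also a surf of $G'$, with its probability multiplied by $n/n'$. Therefore $p'\ge(1-\epsilon/4)p/(1+\gamma)$.

For the other direction, let $f=c$ on $V\cap V'$ and $f=0$ on $V'\setminus V$. In $G'$, the residual of $f$ vanishes outside $B$. Let $w\in B\cap V'$, so that $w\ne v$. Every new child of $w$ lies in $B$, hence outside $H$, and has $f<\theta$. Let $S$ be the set of children that $w$ has in both graphs. If $S\ne\emptyset$, then $\Gamma(w)\setminus S\subseteq B$, and so $q(w)+q(\Gamma(w)\setminus S)\le2q(B)<1$. Hence $(w,S)$ is not a threat, and $f$ averages less than $\theta$ on $S$. The residual at $w$ is therefore at most $\theta$. By~\eqref{eq:res} in $G'$,
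\[
p'\le\frac{p}{1-\gamma}+\frac{3\theta}{(1-\alpha)t}\le\frac p{1-\gamma}+\frac{\epsilon p}4 .
\]
Since $\gamma\le\epsilon/4$, the two bounds give $(1-\epsilon)p'\le p\le(1+\epsilon)p'$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:worst}}
\begin{proof}
Let $\theta=n^{2/3}p$. Put weight $n^{-1/3}$ on every node. Add weight $1$ on $v$ and on each node with $c\ge\alpha\theta/(2n^{1/3})$. Since $c(V)=np$, there are at most $2n^{2/3}/\alpha$ nodes of the latter kind. A threat $(w,S)$ has $c(w)\ge\alpha\theta|S|/|\Gamma(w)|$. If $w$ did not get the additional weight, then $|\Gamma(w)|>2n^{1/3}|S|$, and so $|\Gamma(w)\setminus S|\ge n^{1/3}$. We thus have a $\theta$-cover of weight $O(n^{2/3})$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:explore}}
\begin{proof}
Since $\gamma\le1/8$, we have $8n/9\le\hat n\le8n/7$. The threshold always exceeds $1/(2\hat n)$, so all demands are at most $2n^2$. For a node $w$ and an integer $1\le s\le2n^2$, let
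\[
X(w,s)=\sum_{z\in\Gamma(w)}\min\{x(z),1/s\}.
\]
Fix $w$ and $s$. Given the past, an inspection increases $X=X(w,s)$ by a determined amount $\Delta$, and increases $N=N(w,s)$ by a Poisson variable of mean $L\Delta$. Hence $2^Ne^{-LX}$ and $2^{-N}e^{LX/2}$ are nonnegative martingales starting at $1$. If $N\ge L/2$ and $X\le1/4$, the first exceeds $e^{L/11}$. If $N<L/2$ and $X\ge1$, the second does. By the maximal inequality and a union bound, except with probability $4n^3e^{-L/11}\le n^{-3}$, the following holds between inspections at all times, for all $w$ and $s$:
\begin{equation}\label{eq:good}
N(w,s)\ge L/2\ \Rightarrow\ X(w,s)>1/4,\qquad\quad N(w,s)<L/2\ \Rightarrow\ X(w,s)<1 .
\end{equation}
We show that~\eqref{eq:good} implies both claims.

For claim 1, consider a moment with no suspects, and a node $w\notin K$ with a child in $K$. The residual is zero at all other nodes. Write $s=s(w)$, so that $c_K(\Gamma(w))<2\theta(s+1)$. If $|\Gamma(w)\cap K|\ge s+1$, the residual at $w$ is below $2\theta$. Otherwise $s\ge1$ and $N(w,s)\ge L/2$. Then $|\Gamma(w)|/s\ge X(w,s)>1/4$, and the residual is below $4\theta s/(s/4)=16\theta$.

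For claim 2, let $q$ be a $\theta^*$-cover of least weight. Consider the state just before an inspection of a node $w$, with demand $s$, at a threshold $\theta\ge\theta^*$. Let
\[
S=\{z\in\Gamma(w):\ z\in K\text{ or }x(z)\ge1/s\}.
\]
Since $w$ is a suspect, it has between $1$ and $s$ children in $K$. Since $X(w,s)<1$, it has fewer than $s$ children with $x\ge1/s$. So $1\le|S|\le2s$, while
\[
c(S)\ge c_K(\Gamma(w))\ge2\theta s\ge\theta^*|S| .
\]
Thus $(w,S)$ is a $\theta^*$-threat. Every node of $\Gamma(w)\setminus S$ is raised in this inspection, and therefore
\[
q(w)+q(\text{nodes raised in this inspection})\ge1 .
\]
A node is inspected at most once. It is raised only while its weight is below $1$, hence at most $\log_2\hat n+2$ times. Summing, at most $\kappa(\theta^*)(\log_2\hat n+3)<t$ inspections occur at thresholds at least $\theta^*$. If Explore stops because it has made $t$ inspections, the current threshold is thus below $\theta^*$, and the last recorded one is twice that. Otherwise the returned threshold is at most $1/\hat n$.

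Finally we bound the cost. Under~\eqref{eq:good}, the nodes raised in an inspection have total weight at most $X(w,s)<1$ beforehand. So the inspection increases $x(V)$ by at most $1+n/\hat n\le3$. In every execution $x(V)\le2n$. The expected number of marks is $L\,\mathbb E[x(V)]\le L(3t+2n^{-2})$. The number of queries is at most $1+t$ plus the number of marks.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}
\begin{proof}
Consider a round with budget $t$ in which the conclusions of Lemma~\ref{lem:explore} hold, and put $\mu=\max\{p,\theta/t\}$. The variables $r_{c_K}(w_i)/(1-\alpha)$ are independent and lie in $[0,16\theta/(1-\alpha)]$. By~\eqref{eq:res}, their mean is $p-c_K(K)/n\le\mu$. By a Chernoff bound, their average deviates from this mean by more than $\epsilon\mu/2$ with probability at most
\[
2\exp\Big(-\frac{m\epsilon^2(1-\alpha)}{192\,t}\Big)\le n^{-3}.
\]
Using $\hat n$ for $n$ in the first term of $\hat p$ adds an error of at most $\gamma p$. Call the round \emph{good} if the conclusions of Lemma~\ref{lem:explore} hold and $|\hat p-p|\le\epsilon\mu$. Each round is good with probability at least $1-2n^{-3}$, independently of earlier rounds.

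A good round never returns a wrong answer. Indeed, if $p<\theta/t$ then $\hat p<2\theta/t$, and if $p\ge\theta/t$ then $|\hat p-p|\le\epsilon p$. Moreover, a good round does return if $p\ge4\theta/t$, since then $\hat p\ge p/2\ge2\theta/t$.

Fix $\theta^*$ with $\kappa(\theta^*)+\theta^*/p\le2\Phi$. Let $t_0$ be the least power of two exceeding
\[
\max\{\kappa(\theta^*)(\log_2\hat n+3),\ 8\theta^*/p,\ 8/(1-\alpha)\},
\]
so that $t_0=O(\Phi\log n)$. By claim 2 of Lemma~\ref{lem:explore} and $p\ge(1-\alpha)/n$, every good round with $t\ge t_0$ has $p\ge4\theta/t$. The round with budget $2^jt_0$ is therefore reached with probability at most $(2n^{-3})^j$. A round with budget $t$, if reached, costs $O(\epsilon^{-2}t\log n)$. The total cost is thus $O(\epsilon^{-2}t_0\log n)$. The expected number of rounds is $O(\log n)$, so the error probability is $O(n^{-3}\log n)\le n^{-2}$. The competitive ratio follows from the lower bound in Theorem~\ref{thm:char}.
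\end{proof}

\subsection{Proof of Theorem~\ref{thm:log2}}
\begin{proof}
The graph contains a chain of $\ell$ nodes leading to $v$, each hidden in a batch of nodes of large outdegree. Finding one more node of the chain will take about $\ell^2$ queries, and a constant fraction of these will be useless for the next one.

\emph{Construction.} Let $D=\lceil\ell^5\alpha^{-\ell}\rceil$, and take an auxiliary complete binary tree with $\ell$ levels. The \emph{core} consists of:
\begin{enumerate}
\item the target $v=h_0$, with a self-loop;
\item a sink $(b,g,y,j)$ for every leaf $b$, group $g\in[\ell]$, vector $y\in\mathbb F_2^\ell$ and index $j\in[D]$;
\item an \emph{element} $(a,g,e,j)$ for every tree vertex $a$, group $g\in[\ell]$, nonzero $e\in\mathbb F_2^\ell$ and $j\in[D]$; its children are all sinks $(b,g,y,j')$ with $b$ in the subtree of $a$ and $\langle e,y\rangle=1$;
\item a node $u$ pointing to $v$ and to $D-1$ of the sinks in item 2.
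\end{enumerate}
We say that the sink $(b,g,y,j)$ is \emph{below} $a$ if $b$ is in the subtree of $a$. Choose the largest $\ell$ for which the core has at most $n/3$ nodes and at most $n$ arcs. Then $\ell=\Theta(\log n)$. Add $\lfloor n/3\rfloor$ nodes whose only child is $u$. Complete the graph to $n$ nodes with \emph{isolated} nodes, which carry only a self-loop. Among these, single out $h_1,\ldots,h_\ell$ and a set $F$ of $\lceil n/\ell^4\rceil$ further nodes.

Independently and uniformly, choose a root-to-leaf path $a_1,\ldots,a_\ell$, indices $j_1,\ldots,j_\ell\in[D]$, and a naming of the nodes. The \emph{batch} $E_i$ consists of all elements $(a_i,g,e,j_i)$. Define $G_i$ by doing the following for $k=1,\ldots,i$: replace the loop of $h_k$ by an arc to $h_{k-1}$, and add an arc from each element of $E_k$ to $h_{k-1}$. Our instance is $G=G_\ell$. Let $G'$ be $G$ with the loop of each node of $F$ replaced by an arc to $h_\ell$. All these graphs have $O(n)$ arcs.

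\emph{Scores and covers.} In $G$ we have $c(h_i)=\alpha^i$, and every other node has $c<1/D$. Each parent of $u$ has $c=\alpha^2/D$. Hence $\alpha^2/(4D)\le p\le2/D$. On the other hand, $p'\ge\alpha^{\ell+1}/\ell^4\ge\alpha\ell/D\ge4p$.

Take $\theta=1/D$. Put weight $1$ on $u,h_0,\ldots,h_\ell$, and weight $4/(2^\ell D)$ on each sink below $a_\ell$. The total is $5\ell+2$. A threat $(w,S)$ must have some $h_i$ in $S$, so either $w$ has weight $1$ or $w$ is in a batch. In the latter case $c(\Gamma(w))\le1$, so $|S|\le D$. Since $w$ has $2^{\ell-1}D$ children below $a_\ell$, those outside $S$ have weight at least $1$. We have a $\theta$-cover, and $\Phi(G,v)=O(\ell)$ for every outcome of the random choices.

\emph{Four unlikely events.} Let $Q=\lfloor\ell^3/13\rfloor$. For $1\le i\le\ell$, let $R_i$ consist of the first $Q$ queries of the algorithm on $G_i$. All these executions use the same naming and the same randomness. We show that, with probability $1-o(1)$, none of the following happens.
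\begin{enumerate}
\item[(a)] Some $R_i$ queries a node of $E_k$ with $k>i$. The execution $R_i$ is independent of $j_{i+1},\ldots,j_\ell$, so each of its queries does this with probability at most $1/D$. The total is at most $\ell Q/D$.

\item[(b)] Some $R_i$ queries a node $h_k$ with $k>i$, or $R_\ell$ queries a node of $F$. Each of these nodes is isolated in the graph concerned, and has at least $n/4$ twins until it is queried. By Lemma~\ref{lem:twin} the probability is at most $4Q(\ell^2+|F|)/n=O(1/\ell)$.

\item[(c)] Some $R_i$ first queries $h_i$ when fewer than $\ell^2/2$ sinks below $a_i$ have been queried. At such a moment, some group $g$ contains fewer than $\ell/2$ of these sinks. At least $2^{\ell/2}-1$ nonzero vectors $e$ are orthogonal to all their vectors $y$. For each such $e$, the element $(a_i,g,e,j_i)$, if unqueried, is a twin of $h_i$ in $G_i$. Indeed, neither has a parent, and the only child of either that may have been queried is their common child $h_{i-1}$. By Lemma~\ref{lem:twin} the total probability is at most $\ell Q/(2^{\ell/2}-1-Q)$.

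\item[(d)] Fewer than $\ell/3$ indices $i<\ell$ are \emph{wasteful}, in the following sense. Consider the sinks below $a_i$ that $R_i$ queries before $h_i$ (all that it queries, if it never queries $h_i$). The \emph{favourite} is the child of $a_i$ in the tree that has more of them below it, with ties broken to the left. The index $i$ is wasteful if $a_{i+1}$ is not the favourite. The naming, the algorithm's randomness, the indices $j_k$ and the vertices $a_1,\ldots,a_i$ determine $R_1,\ldots,R_i$. Given these, $a_{i+1}$ is a uniform child of $a_i$. So the number of wasteful indices is binomial with parameters $\ell-1$ and $1/2$, and (d) has probability $o(1)$.
\end{enumerate}

\emph{Conclusion.} Suppose none of (a)--(d) happens and yet $R_\ell$ queries $h_\ell$. Fix $i<\ell$. The graphs $G_i$ and $G$ have the same incident arcs at all nodes outside
\[
B_i=\{h_i,\ldots,h_\ell\}\cup E_{i+1}\cup\cdots\cup E_\ell .
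\]
So $R_i$ and $R_\ell$ make the same queries up to and including their first query in $B_i$. By (a) and (b), this query is to $h_i$. By (c), at least $\ell^2/2$ sinks below $a_i$ have been queried by then. If $i$ is wasteful, at least $\ell^2/4$ of them are below the sibling of $a_{i+1}$. The subtrees of these siblings are disjoint for different $i$. By (d), $R_\ell$ makes at least $\ell^3/12>Q$ queries, which is impossible.

Hence, with probability $1-o(1)$, the first $Q$ queries on $G$ avoid $F\cup\{h_\ell\}$. By Lemma~\ref{lem:couple} applied to $G$ and $G'$, the algorithm queries this set with probability at least $1/3$. Its cost, averaged over the random choices, is thus at least $(1/3-o(1))Q$. Some outcome of the choices gives the required instance. The statement on the ratio follows from Theorems~\ref{thm:char} and~\ref{thm:alg}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}
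\begin{proof}
Let $T\ge1$ be the cost on $(G,v,n)$, and let $q(z)$ be the probability that $z$ is queried. We may assume $T\le n/64$ and $d\le n$. Put $\rho=\lceil\sqrt d\rceil$ and $\theta=1024\rho Tp/\alpha^2$. Call a $\theta$-threat $(w,S)$ \emph{cheap} if $q(w)+q(\Gamma(w)\setminus S)<1/(8\rho)$.

If fewer than $\rho$ nodes have a cheap threat, add $1$ to the function $8\rho q$ at each of them. The result is a $\theta$-cover of weight at most $9\rho T$. Then $\Phi=O(\rho T)$, as required.

Otherwise, choose cheap threats at a set $W$ of $\rho$ nodes. Prune $G$ and define $f$ as in Lemma~\ref{lem:prune}. By Markov's inequality, at least $n/4-\rho-1$ nodes outside $W\cup\{v\}$ have outdegree at most $d$, $q\le8T/n$ and $c\le8p$. Let $F$ consist of $\lfloor n/(64T)\rfloor\ge n/(128T)$ of them. Obtain $G'$ by adding all missing arcs from $F$ to $W$.

On $F$, raise $f$ to $\alpha^2\theta/(2\rho)=512Tp$, which exceeds its previous value. This cannot decrease the residual outside $F$. A node of $F$ has at least a fraction $\rho/(d+\rho)\ge1/(2\rho)$ of its children in $W$, where $f\ge\alpha\theta$. So its residual is nonnegative too. Lemma~\ref{lem:res} gives $p'\ge512Tp\,|F|/n\ge4p$. But the nodes whose arcs have changed have total $q$-weight less than $\rho/(8\rho)+8T|F|/n\le1/4$. This contradicts Lemma~\ref{lem:couple}.
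\end{proof}

\subsection{Proof of Theorem~\ref{thm:sqrt}}
\begin{proof}
Let $k=\lfloor\sqrt n\rfloor$. The graph $G$ has two parts, $X$ and $Y$. The part $X$ contains $v$ with a self-loop, and $k$ nodes whose only child is $v$. One of these, $w^*$, is chosen uniformly at random. The part $X$ also contains a set $F$ of $\lceil8k/\alpha^2\rceil$ nodes whose only child is $w^*$. The remaining nodes form $Y$. They all have the same $d$ children, called \emph{hubs}, which lie in $Y$. We have $p\ge\alpha^2|X|/n\ge8k/n$.

Replace the arcs leaving $F$ by self-loops. The resulting graph $G_0$ does not depend on $w^*$, and in it $v$ has score at most $2k/n$. On $G_0$, a standard algorithm can discover a node of $F$ only by a \jump{}. So its first $Q$ queries meet $F\cup\{w^*\}$ with probability at most $Q/k+Q|F|/n=O(Q/\sqrt n)$. The same is true on $G$, because the executions coincide until this happens. By Lemma~\ref{lem:couple}, the cost on $G$ is $\Omega(\sqrt n)$ for some choice of $w^*$.

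Now fix $w^*$, and let $t=\lceil C\sqrt{n/d}\rceil$ for a large constant $C$. The tailored algorithm queries $v$ and $w^*$. It then jumps until it obtains a node outside $X$, and queries this node and one hub. If the answers agree with $G$, all $n$ nodes of $G$ have been discovered, so the input has node set $V$. Next it queries $t$ independent uniform nodes of $X$, six independent uniform hubs, and $t$ nodes drawn by SampleNode. If the target, the size and all answers agree with $G$, it returns $p$. At the first disagreement it runs CoverScore. Its cost on $G$ is $O(t)$.

As in Theorem~\ref{thm:char}, it suffices to show that $p$ is correct for every $n$-node graph $G'$ that passes with probability above $e^{-3}$. Let $B$ be the set of nodes whose arcs differ, and let $B_X=B\cap X$. Then $v,w^*\notin B$, $|B_X|\le3|X|/t$, at most half of the hubs are in $B$, and $P'(B)\le3/t$.

In $G'$, a node of $B\cap Y$ keeps at least $d/2$ hubs as children, and its children in $X$ lie in $B_X$. So the fraction of its children that lie in $X$ is at most $2|B_X|/d$. Put
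\[
\beta=P'(B)\cdot\frac{2|B_X|}d\le\frac{18|X|}{C^2n}.
\]
Nodes of $B_X$ have no parents in $G$, so all their parents in $G'$ lie in $B$. Summing~\eqref{eq:rec} over $B_X$ gives
\[
P'(B_X)\le(1-\alpha)\frac{|B_X|}n+\alpha P'(B_X)+\alpha\beta ,
\]
and hence $P'(B_X)=O(|X|/(Cn))$. Now consider the residual in $G'$ of the function $c$ of $G$, which vanishes on $Y$. It is zero outside $B$. Its absolute value is at most $1$ on $B_X$ and at most $2|B_X|/d$ on $B\cap Y$. By~\eqref{eq:res},
\[
|p'-p|\le\frac{P'(B_X)+\beta}{1-\alpha}=O(p/C).
\]
For $C$ large this is at most $\epsilon p/2$, and $p$ is a correct answer.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rank}}
\begin{proof}
Let $j=\lceil2/\alpha^2\rceil$, $k=\lfloor\delta n^{2/3}\rfloor$ for a small constant $\delta>0$, and $m=\lfloor n/(3k)\rfloor$. We first build $G'$. A node $h$ has $\lfloor n/3\rfloor$ parents of outdegree one, and children $v,x_1,\ldots,x_k$. The node $u$ has parents $y_1,\ldots,y_k$. For $i>j$, the node $y_i$ also has $m$ private children. Both $u$ and $v$ point to one further node. Add new nodes until there are $n$, and give a self-loop to every node that has no child. We obtain $G$ from $G'$ by replacing the loop of $x_i$ with an arc to $y_i$, for each $i\le j$. Let $B=\{x_i,y_i:i\le j\}$.

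In $G'$ we have $P'(v)=\Omega(1/k)$ and $P'(u)\le(1+j+k/m)/n=O(\delta^3/k)$. So $P'(v)\ge2P'(u)$ for small $\delta$.

Consider any graph that agrees with $G$ on the \links{} answers at $K=\{u,v,h\}\cup B$. There $h$ is the only parent of $v$, and it is a parent of each $x_i$. By~\eqref{eq:rec}, $P(x_i)\ge P(v)$. For $i\le j$, the nodes $x_i$ and $y_i$ have outdegree one, and so
\[
P(u)\ge\alpha\sum_{i\le j}P(y_i)\ge\alpha^2\sum_{i\le j}P(x_i)\ge2P(v).
\]
Thus $K$, of size $2j+3$, is the kernel of a ranking subgraph. A deterministic standard algorithm tailored to $G$ queries $K$ and names $u$ if the answers agree. Otherwise it explores all ancestors of the targets, which determines their order.

Now name the nodes at random and run the given algorithm on $G'$ for $Q=\lfloor k/(24j)\rfloor$ queries. An unqueried $x_i$ is a twin of every unqueried $x_{i'}$. An unqueried $y_i$ with $i\le j$ is a twin of every $y_{i'}$ such that neither $y_{i'}$ nor any of its private children has been queried. So each unqueried node of $B$ has at least $k-Q$ twins. By Lemma~\ref{lem:twin}, these $Q$ queries meet $B$ with probability at most $2jQ/(k-Q)\le1/6$. The same holds on $G$, since the executions coincide until $B$ is queried. By Lemma~\ref{lem:couple}, the execution on $G$ makes more than $Q$ queries with probability at least $1/6$. Some naming therefore gives cost $\Omega(n^{2/3})$.
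\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Aar} S.~Aaronson. Quantum certificate complexity. \emph{J.\ Comput.\ Syst.\ Sci.}, 2008.
\bibitem{AAABN} N.~Alon, B.~Awerbuch, Y.~Azar, N.~Buchbinder, and J.~Naor. The online set cover problem. \emph{SIAM J.\ Comput.}, 2009.
\bibitem{ABC} R.~Andersen, C.~Borgs, J.~Chayes, J.~Hopcroft, V.~Mirrokni, and S.-H.~Teng. Local computation of PageRank contributions. \emph{Internet Mathematics}, 2008.
\bibitem{ALNO} K.~Avrachenkov, N.~Litvak, D.~Nemirovsky, and N.~Osipova. Monte Carlo methods in PageRank computation: when one iteration is sufficient. \emph{SIAM J.\ Numer.\ Anal.}, 2007.
\bibitem{BM} Z.~Bar-Yossef and L.-T.~Mashiach. Local approximation of PageRank and reverse PageRank. In \emph{CIKM}, 2008.
\bibitem{BJTWY} C.~Bertram, M.~V.~Jensen, M.~Thorup, H.~Wang, and S.~Yan. Instance-optimality of single-pair Personalized PageRank. arXiv:2611.12198, 2026.
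\bibitem{BBCKL} C.~Borgs, M.~Brautbar, J.~Chayes, S.~Khanna, and B.~Lucier. The power of local information in social networks. In \emph{WINE}, 2012.
\bibitem{BK} M.~Brautbar and M.~Kearns. Local algorithms for finding interesting individuals in large networks. In \emph{ICS}, 2010.
\bibitem{BPP} M.~Bressan, E.~Peserico, and L.~Pretto. The power of local information in PageRank. arXiv:1604.00202, 2016.
\bibitem{BPP18} M.~Bressan, E.~Peserico, and L.~Pretto. Sublinear algorithms for local graph centrality estimation. In \emph{FOCS}, 2018. arXiv:1404.1864.
\bibitem{BN} N.~Buchbinder and J.~Naor. Online primal-dual algorithms for covering and packing. \emph{Math.\ Oper.\ Res.}, 2009.
\bibitem{CGS} Y.-Y.~Chen, Q.~Gan, and T.~Suel. Local methods for estimating PageRank values. In \emph{CIKM}, 2004.
\bibitem{GKN} T.~Grossman, I.~Komargodski, and M.~Naor. Instance complexity and unlabeled certificates in the decision tree model. In \emph{ITCS}, 2020.
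\bibitem{Kor} S.~Korman. On the use of randomization in the online set cover problem. Master's thesis, Weizmann Institute of Science, 2004.
\bibitem{Lev} R.~Levin. An $\tilde\Omega(\log n\log m)$ information-theoretic lower bound for randomized online set cover. arXiv:2609.20610, 2026.
\bibitem{LBG} P.~Lofgren, S.~Banerjee, and A.~Goel. Personalized PageRank estimation and search: a bidirectional approach. In \emph{WSDM}, 2016.
\bibitem{TW} M.~Thorup and H.~Wang. Instance-optimality of bidirectional PageRank estimation. arXiv:2512.16087, 2025.
\bibitem{Vaz} V.~V.~Vazirani. \emph{Approximation Algorithms}. Springer, 2001.
\bibitem{WWWY} H.~Wang, Z.~Wei, J.-R.~Wen, and M.~Yang. Revisiting local computation of PageRank: simple and optimal. In \emph{STOC}, 2024. arXiv:2403.12648.
\end{thebibliography}

\end{document}
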